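# Binding and distortion: Which kernels can binary hyperdimensional computing encode?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which kernels the binding operation of binary hyperdimensional computing (HDC) can encode when the hypervectors are arbitrary. For a kernel $\exp(-\lambda\sum_i\rho(x(i),y(i)))$ in high dimension, the answer is governed by the distortion $M$ with which $\rho$ embeds into $\ell_1$. When encodings are compared by inner products, the least possible uniform error is asymptotically $\frac{M-1}{2M}M^{-1/(M-1)}$, whatever the hyperdimension. For the Gaussian kernel on 8-bit data this error is about $0.487$, and a rescaled Laplace kernel attains it. When any decoder is allowed, accuracy $\varepsilon$ requires hyperdimension $\Omega(M/\varepsilon^2)$, which suffices up to logarithmic factors if $\sqrt\rho$ is a metric. For the power kernels from Laplace to Gaussian, we determine the hyperdimension up to a constant factor when the decoder knows the query. For the Gaussian kernel it can be as large as $\sqrt d/\varepsilon$, compared with $1/\varepsilon^2$ for binary encodings that do not use binding.

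## 1. Introduction

Binary hyperdimensional computing (HDC) represents data by long binary vectors, called hypervectors, and manipulates them with bitwise operations [8, 11]. One of these operations is binding, the entrywise XOR. An image can be encoded by looking up one hypervector for each pixel and binding the results. Such an encoder needs no arithmetic, which makes it attractive for small devices.

What a classifier can learn from an encoding depends on the similarity structure that the encoding preserves. For this reason, HDC is often studied as a way of approximating kernels [18, 20]. The Gaussian kernel is a natural target, but the analysis of binding in [14] leads to the Laplace kernel.

### 1.1. Motivation

Our starting point is the work of Pourmand *et al.* [14]. Following Yu *et al.* [20], they take signs of correlated Gaussians to obtain hypervectors $v_1,\dots,v_m$, and encode $x\in\{1,\dots,m\}^d$ by $\bigodot_i\Pi_iv_{x(i)}$, where the permutations $\Pi_i$ are trace-orthogonal. They show that the expected inner product can approximate $\exp(-\lambda\|x-y\|_\alpha^\alpha)$ for $0<\alpha\le1$. They also observe that the Gaussian case $\alpha=2$ is not admissible for their construction.

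That observation rests on several choices: Gaussian signs, independent entries, trace-orthogonality, and comparison by inner products. We ask whether the preference for $\ell_1$ geometry comes from these choices or from binding itself. Yu *et al.* [20] exhibit similarity matrices that no binary vectors can realize, but that obstruction disappears once a nonlinear decoder is allowed; see Remark 1.1. We show that binding has a further obstruction, which no decoder removes, and we determine its size.

### 1.2. Preliminaries and Notation

Let $[m]=\{1,\dots,m\}$ with $m\ge2$. We call the entries of $x\in[m]^d$ pixels, and write $\odot$ for the entrywise product on $\{-1,+1\}^N$.

A *dissimilarity* is a symmetric function $\rho:[m]^2\to[0,\infty)$ that vanishes exactly on the diagonal. Its least and greatest positive values are $\rho_{\min}$ and $\rho_{\max}$. Given a bandwidth $\lambda>0$, the target kernel is
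$$
S_\rho(x,y)=e^{-F},\qquad F=F(x,y)=\lambda\sum_{i=1}^d\rho(x(i),y(i)).
$$

For $B\subset[m]$, let $\delta_B(a,a')=|1_B(a)-1_B(a')|$. An *$\ell_1$-metric* is a function $\rho_1=\sum_Bc_B\delta_B$ with $c_B\ge0$. These are exactly the pseudometrics that embed isometrically into $\ell_1$ [6]. The indicator that a given partition separates $a$ from $a'$ is an $\ell_1$-metric, since it is twice the average of $\delta_B$ over all unions $B$ of cells.

The *distortion* of $\rho$ is the least $M\ge1$ for which some $\ell_1$-metric satisfies
$$
\rho_1\le\rho\le M\rho_1. \tag{1}
$$
The partition into singletons shows that $M\le R:=\rho_{\max}/\rho_{\min}$. We need the standard dual description of distortion; compare Linial *et al.* [13]. Write $\langle\mu,\rho\rangle=\sum_{a<a'}\mu(a,a')\rho(a,a')$.

**Lemma 1.1** (Duality). *There are nonnegative weights $\mu,\nu$ on the pairs $a<a'$ such that $\langle\mu,\rho\rangle=1$, $\langle\nu,\rho\rangle=M$, and*
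$$
\langle\nu,\rho_1\rangle\le\langle\mu,\rho_1\rangle\quad\text{for every $\ell_1$-metric }\rho_1. \tag{2}
$$
*Both $\mu$ and $\nu$ have total mass at most $1/\rho_{\min}$.*

*Proof.* The maximum of $t$ subject to $t\rho\le\sum_Bc_B\delta_B\le\rho$ and $c_B\ge0$ is $1/M$. The dual linear program minimizes $\langle\mu,\rho\rangle$ over $\mu,\nu\ge0$ with $\langle\nu,\rho\rangle=1$ and $\langle\nu,\delta_B\rangle\le\langle\mu,\delta_B\rangle$ for all $B$. Multiply an optimal dual solution by $M$. The mass bound for $\mu$ is immediate. The bound for $\nu$ follows by applying (2) to the partition into singletons. ∎

### 1.3. Defining a Binding Scheme

A *binding scheme* of hyperdimension $N$ is a random array of hypervectors $v_{i,a}\in\{-1,+1\}^N$, for $i\in[d]$ and $a\in[m]$, with any joint distribution. Its encoding and expected similarity are
$$
\psi_x=\bigodot_{i=1}^dv_{i,x(i)},\qquad S(x,y)=\mathbb E\,\frac{\psi_x^\top\psi_y}{N}.
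$$
This definition includes $v_{i,a}=\Pi_iv_a$ for arbitrary permutations and hypervectors.

A *decoder* is an arbitrary real-valued function of its input and of all random choices made in constructing the scheme. It has *accuracy* $\varepsilon$ if, for each fixed $x,y$, its output is within $\varepsilon$ of $S_\rho(x,y)$ with probability at least $2/3$. We consider the least hyperdimension permitting accuracy $\varepsilon$ in two settings:

- $N_{\rm query}$, when the decoder receives the unencoded query $x$ and the stored hypervector $\psi_y$;
- $N_{\rm xor}$, when the decoder receives only $\psi_x\odot\psi_y$.

We have $N_{\rm query}\le N_{\rm xor}$, and the setting in which the decoder receives $(\psi_x,\psi_y)$ lies between the two.

### 1.4. Constructing Hypervectors

Kernels of distortion one can be realized exactly by a known construction with random parities; compare [6, 12]. Given $\rho_1=\sum_Bc_B\delta_B$, let $n_{i,k,B}$ be independent Poisson variables of mean $\lambda c_B/2$, and set
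$$
v_{i,a}(k)=\prod_{B\ni a}(-1)^{n_{i,k,B}}. \tag{3}
$$
Then $\mathbb E\,v_{i,a}(k)v_{i,a'}(k)=e^{-\lambda\rho_1(a,a')}$, so $S=S_{\rho_1}$. By Chebyshev's inequality, the normalized inner product has accuracy $\varepsilon$ once $N\ge3/\varepsilon^2$. For $\rho_1(a,a')=|a-a'|$, this gives exactly the kernel that Laplace-HDC approximates.

### 1.5. Main Analytic Results

The first result concerns inner products. For $M>1$, define
$$
E(M)=\frac{M-1}{2M}M^{-1/(M-1)},\qquad u_*=\frac{\ln M}{M-1},\qquad b=\frac{2M}{M+1},\qquad A=\frac{M^{1/(M+1)}}{b}.
$$

**Theorem 1.1.** *Let $\rho$ have distortion $M>1$. If $\lambda d\rho_{\min}\ge2u_*$, then every binding scheme, of any hyperdimension, satisfies*
$$
\max_{x,y}|S(x,y)-S_\rho(x,y)|\ge E(M)-\frac{\lambda\rho_{\max}}5 .
$$
*Conversely, let $\rho_1$ satisfy (1). For all $d$ and $\lambda$, there is a binding scheme with*
$$
S(x,y)=A\exp\Big(-b\lambda\sum_{i=1}^d\rho_1(x(i),y(i))\Big)\quad\text{for }x\ne y, \tag{4}
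$$
*and its uniform error is at most $E(M)$.*

Thus, for fixed $\rho$, the optimal error tends to $E(M)$ as $\lambda\to0$ and $\lambda d\to\infty$. For large $M$ it approaches $1/2$, the error of always answering $1/2$. The second result allows any decoder.

**Theorem 1.2.** *Let $\rho$ have distortion $M$, and let $0<\varepsilon\le1/128$. There are absolute constants $c,C>0$ with the following properties.*

*(a) If $\lambda d\rho_{\min}\ge1/4$ and $\lambda\rho_{\max}\le\varepsilon^2$, then $N_{\rm query}\ge cM/\varepsilon^2$.*

*(b) If $\sqrt\rho$ is a metric, then $N_{\rm xor}\le C(M/\varepsilon^2)\log^6(mR/\varepsilon)$ for all $d$ and $\lambda$.*

The proofs are given in §A.1–A.3. The hypotheses of (a) say that a single pixel has little effect on the kernel, while changing every pixel has a noticeable effect. The hypothesis of (b) holds whenever $S_\rho$ is positive semi-definite for all $\lambda$, since $\sqrt\rho$ is then a Euclidean metric by Schoenberg's theorem [16].

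*Remark 1.1* (Binary encodings without binding). Suppose $S_\rho$ is positive semi-definite. Encode $x$ by the signs at $x$ of $N$ independent Gaussian processes with covariance $S_\rho$, as in [5]. The expected similarity is $\frac2\pi\arcsin S_\rho$, which is within $0.22$ of $S_\rho$. Applying $t\mapsto\sin(\pi t/2)$ to the normalized inner product gives accuracy $\varepsilon$ once $N\ge8/\varepsilon^2$. The factor $M$ in Theorem 1.2 is therefore a cost of binding specifically.

*Remark 1.2* (Connections to sketching). A binding scheme is an $\mathbb F_2$-linear sketch of the one-hot representation of $x$. Such sketches were studied by Kannan *et al.* [9] and by Yaroslavtsev and Zhou [19]. The latter obtain tight bounds for weighted Hamming distances, which have distortion one.

Andoni, Krauthgamer and Razenshteyn [2] show that a family of norms closed under $\ell_1$-sums has sketches of bounded size and approximation only if it embeds into $\ell_1$ with bounded distortion. For general metrics, efficient sketches do not imply such an embedding [2, 10]. Theorem 1.2(a) gives an implication of this kind for XOR sketches of sums of any dissimilarity, with linear dependence on the distortion.

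### 1.6. From the Laplace Kernel to the Gaussian Kernel

Let $\rho(a,a')=|a-a'|^\alpha$ with $0<\alpha\le2$. We claim that
$$
M=(m-1)^{\max(0,\alpha-1)}. \tag{5}
$$
For $\alpha\le1$, concavity makes $\rho$ a nonnegative combination of the functions $\min(1,|a-a'|/h)$. Each is the probability of separation by a randomly shifted grid of mesh $h$, so $\rho$ is an $\ell_1$-metric. For $\alpha>1$, take $\rho_1(a,a')=|a-a'|$. No other choice does better, because $\rho_1\le\rho$ and the triangle inequality force $\rho_1(1,m)\le m-1$.

In particular, the asymptotically optimal approximation (4) to the Gaussian kernel is a rescaled Laplace kernel.

#### 1.6.1. Heuristic Derivation

Changing every pixel by one level has the same Euclidean length as changing one pixel by $\sqrt d$ levels. Under binding, the large change is the XOR of $\sqrt d$ unit steps. Among $d$ vectors in $\mathbb F_2^N$, at most $N$ lie outside the span of the others. Random unit changes in the other pixels should therefore mask a typical unit step, except with probability about $N/d$. They should then mask the entire large change unless $N\gtrsim\sqrt d$.

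#### 1.6.2. Precise Description

Let $\theta=\lambda d(m-1)^\alpha$, so that $e^{-\theta}$ is the similarity between a black image and a white image.

**Theorem 1.3.** *Let $0<\alpha\le2$, $\lambda d\le1\le\theta$, and $d^{-1/2}\le\varepsilon\le1/128$. Set*
$$
n(\varepsilon)=\varepsilon^{-2}\min(\theta,\varepsilon^2d)^{\max(0,\,1-1/\alpha)}.
$$
*For the kernel $\exp(-\lambda\|x-y\|_\alpha^\alpha)$,*
$$
c\,n(\varepsilon)\le N_{\rm query}\le C_\alpha n(\varepsilon),\qquad N_{\rm xor}\le C_\alpha n(\varepsilon)\log m,
$$
*where $c>0$ is absolute and $C_\alpha$ depends only on $\alpha$.*

The proof is given in §A.4.

*Remark 1.3* (The threshold $\alpha=1$). When $\theta\ge\varepsilon^2d$, the optimal hyperdimension has order $\varepsilon^{-2}$ for $\alpha\le1$ and order $d^{1-1/\alpha}\varepsilon^{-2/\alpha}$ for $1\le\alpha\le2$. For the Gaussian kernel this is $\sqrt d/\varepsilon$. Unrestricted sketches of $\ell_\alpha$ distances acquire polynomial dependence on $d$ only for $\alpha>2$ [4, 7]. Binding moves this threshold to $\alpha=1$, the endpoint of the admissible family in [14].

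## 2. Examples

The numbers in this section are evaluations of Theorem 1.1; no experiments were run. We take the Gaussian kernel and $m=256$.

### 2.1. Large Images

Here $M=255$, so the limiting error is $E(255)\approx0.487$. The optimal similarity for $x\ne y$ is approximately $0.513\exp(-1.992\lambda\|x-y\|_1)$. Binding thus improves only slightly on the constant answer $1/2$, while the binary encoding of Remark 1.1 has error below $0.22$.

### 2.2. Images of Size $28\times28$

Let $d=784$, and restrict to $t+1$ equally spaced levels, where $t$ divides $255$. Then $M=t$, $\lambda d\rho_{\min}=\theta/t^2$, and $\lambda\rho_{\max}=\theta/784$. This gives the bounds in Table 1.

**Table 1.** Lower bounds on the uniform error of every binding scheme.

| $\theta$ | $t$ | Error at least |
|---|---|---|
| 10 | 3 | 0.189 |
| 25 | 5 | 0.261 |
| 100 | 15 | 0.359 |

## 3. Discussion

The $\ell_1$ geometry found in [14] is a property of binding. Changing the hypervectors or abandoning trace-orthogonality cannot produce a narrow Gaussian kernel through inner products. A different decoder can recover it, at a cost in hyperdimension set by the distortion. Preprocessing that mixes pixels before binding, such as a random projection, is not subject to these bounds.

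The results concern worst-case pairs of inputs and do not predict classification accuracy on a particular data set. The lower bound in Theorem 1.2 is $O(d)$, whereas trace-orthogonal families already require $N\ge d$. For those families, Theorem 1.1 is the relevant restriction. Our decoders use exhaustive search, and the constants have not been optimized.

We leave open whether the factor $\log m$ in Theorem 1.3 is needed when both inputs are encoded, and how far the logarithmic factors in Theorem 1.2(b) can be reduced.

## Appendix A. Proof of Analytic Results

### A.1. Proof of Theorem 1.1

Put $P=e^{-u_*}$. The definitions give
$$
e^{-Mu_*}=\frac PM,\qquad Ae^{-bu_*}=\frac Pb,\qquad E(M)=P-\frac Pb=\frac Pb-\frac PM. \tag{6}
$$

**Lower bound.** Take $\mu,\nu$ from Lemma 1.1 and let $\tau=u_*/(\lambda d)$. Both $\tau\mu$ and $\tau\nu$ have mass at most $1/2$. Independently for each $i$, set $(x(i),y(i))=(a,a')$ with probability $\tau\mu(a,a')$, and set it to $(1,1)$ with the remaining probability. Write $\mathbb E_\mu$ for the resulting expectation, and define $\mathbb E_\nu$ in the same way.

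Fix the hypervectors and an entry $k$, and let $B_i=\{a:v_{i,a}(k)=1\}$. Then
$$
\mathbb E_\mu\,\psi_x(k)\psi_y(k)=\prod_{i=1}^d\big(1-2\tau\langle\mu,\delta_{B_i}\rangle\big)\le\prod_{i=1}^d\big(1-2\tau\langle\nu,\delta_{B_i}\rangle\big)=\mathbb E_\nu\,\psi_x(k)\psi_y(k).
$$
The inequality uses (2) and the nonnegativity of the factors. Averaging over $k$ and the hypervectors gives $\mathbb E_\mu S\le\mathbb E_\nu S$.

For the target kernel, Jensen's inequality gives $\mathbb E_\mu S_\rho\ge e^{-u_*}$. Put $\eta=\lambda\rho_{\max}$ and $w=Mu_*/(1+\eta)$. Since $1-e^{-t}\ge t/(1+\eta)$ for $0\le t\le\eta$,
$$
\mathbb E_\nu S_\rho=\big(1-\tau\langle\nu,1-e^{-\lambda\rho}\rangle\big)^d\le e^{-w}\le e^{-Mu_*}+\eta we^{-w}\le e^{-Mu_*}+\frac\eta e.
$$
It follows from (6) that
$$
2\max|S-S_\rho|\ge\mathbb E_\mu(S_\rho-S)+\mathbb E_\nu(S-S_\rho)\ge2E(M)-\eta/e.
$$
This proves the lower bound, since $2e>5$.

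**Upper bound.** The weighted AM–GM inequality gives $M^{1/(M+1)}\le b$, so $A\le1$. For each entry $k$, with probability $A$ use (3) with bandwidth $b\lambda$. Otherwise, let all $v_{i,a}(k)$ be independent uniform signs. The expected similarity is (4) for $x\ne y$, and there is no error for $x=y$.

Let $u=\lambda\sum_i\rho_1(x(i),y(i))$, so that $e^{-Mu}\le S_\rho(x,y)\le e^{-u}$ by (1). Since $1\le b\le M$, convexity gives, for every real $t$,
$$
e^{-t}\le\frac{e^{-bt}}b+1-\frac1b,\qquad \frac{e^{-bt}}b\le\frac{e^{-Mt}}M+\frac1b-\frac1M.
$$
Set $t=u-u_*$, multiply by $P$, and use (6) to obtain
$$
e^{-u}-E(M)\le Ae^{-bu}\le e^{-Mu}+E(M).
$$
Hence $|Ae^{-bu}-S_\rho(x,y)|\le E(M)$. ∎

### A.2. Proof of Theorem 1.2(a)

We construct two input distributions that an accurate decoder must distinguish. Let $\tau=1/(8\lambda d)$ and $\Delta=32\varepsilon\le1/4$. Independently of the scheme and of each other, give the pixels the following labels:

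- $(\text{noise},a,a')$ with probability $\tau\mu(a,a')$;
- $(\text{signal},a,a')$ with probability $\tau\nu(a,a')/M$;
- idle with the remaining probability.

Each of the first two types has total probability at most $1/2$, by Lemma 1.1. At an idle pixel, set $x(i)=y(i)=1$. At any other pixel, set $x(i)=a$, draw an independent bit $\xi_i$, and set $y(i)=a'$ if $\xi_i=1$ and $y(i)=a$ otherwise. Noise bits are fair. Under the hypothesis $H_\pm$, signal bits have mean $\frac12\pm\Delta$.

**The decoder distinguishes the hypotheses.** Under $H_\pm$, the variable $F$ is a sum of independent terms in $[0,\varepsilon^2]$. Therefore
$$
\mathbb EF=\frac{1\pm\Delta}8,\qquad \operatorname{Var}F\le\varepsilon^2\,\mathbb EF\le\frac{\varepsilon^2}4.
$$
By Chebyshev's inequality, $|F-\mathbb EF|\le2\varepsilon$ with probability at least $15/16$. The output is thus within $3\varepsilon$ of $e^{-(1\pm\Delta)/8}$ with probability at least $2/3-1/16>0.6$. The two centers differ by at least $e^{-1/8}\Delta/4\ge7\varepsilon$. The two output laws consequently have total variation distance at least $0.2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.08$.

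**Only some signal bits affect the encoding.** Identify $(\{-1,+1\}^N,\odot)$ with $(\mathbb F_2^N,+)$. Condition on the labels and on the randomness of the scheme. These have the same law under both hypotheses, and they determine $x$. For a pixel labeled by $a,a'$, put $w_i=v_{i,a}+v_{i,a'}$. Then
$$
\psi_y=\psi_x+\sum_{\text{noise }i}\xi_iw_i+\sum_{\text{signal }i}\xi_iw_i.
$$
The first sum is uniform on the span $V$ of the noise vectors $w_i$. Call a signal pixel *visible* if $w_i\notin V$. Given the signal bits, $\psi_y$ is uniform on a coset of $V$ that depends only on the visible bits. Each such bit has divergence $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. The chain rule and the data processing inequality give
$$
0.08\le16\Delta^2\,\mathbb E\,\#\{\text{visible pixels}\}. \tag{7}
$$

**Few pixels are visible.** Let $V_i$ be the span of the noise vectors at pixels other than $i$. Condition on the scheme and on all labels except that of $i$. This fixes $V_i$, and hence the partition of $[m]$ according to the coset $v_{i,a}+V_i$. A pair is separated by this partition exactly when $v_{i,a}+v_{i,a'}\notin V_i$. Moreover, $V=V_i$ if $i$ is a signal pixel. Applying (2) to this partition and averaging gives
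$$
\mathbb P(i\text{ is visible})\le\frac1M\,\mathbb P(i\text{ is a noise pixel and }w_i\notin V_i).
$$
The noise vectors with $w_i\notin V_i$ are linearly independent, so there are at most $N$ of them. (Rank counts of this kind are familiar from erasure decoding; compare [3].) Summing over $i$ bounds the expectation in (7) by $N/M$. Thus $N\ge M/(200\Delta^2)$, as required. ∎

### A.3. Proof of Theorem 1.2(b)

Both remaining upper bounds record each pixel at a random resolution, in the spirit of precision sampling [1]. The resulting bias is removed by randomized telescoping [15], which we recall first.

Let $0=T_0\le T_1\le\cdots$ have finite limit $T$. Let $J$ be a random nonnegative integer with $p_\ell=\mathbb P(J\ge\ell)$ positive whenever $T_\ell>T_{\ell-1}$. Define
$$
\widehat T=\sum_{\ell=1}^J\frac{T_\ell-T_{\ell-1}}{p_\ell}.
$$
Monotone convergence and Minkowski's inequality give
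$$
\mathbb E\widehat T=T,\qquad \sqrt{\operatorname{Var}\widehat T}\le\sum_{\ell:\,p_\ell>0}(T_\ell-T_{\ell-1})\sqrt{1/p_\ell-1}. \tag{8}
$$
We apply this at each pixel with independent levels $J_i$, and set $\widehat F=\lambda\sum_i\widehat T_i$. Since $\sqrt F\le(1+F)/2$, the mean value theorem shows that
$$
|\widehat F-F|\le\sqrt F\quad\Longrightarrow\quad|e^{-\widehat F}-e^{-F}|\le|\widehat F-F|\,e^{(1-F)/2}. \tag{9}
$$

**Partitions.** Let $r_\ell=2^{-\ell}\rho_{\max}$, and let $L\le1+\log_2R$ be the least integer with $r_L<\rho_{\min}$. Take $\rho_1=\sum_Bc_B\delta_B$ as in (1), and give each $B$ an independent exponential clock of rate $c_B$. Let $\mathcal P_0$ be the trivial partition. For $1\le\ell\le L$, let $\mathcal P_\ell$ be generated by the sets whose clocks ring by time
$$
t_\ell=M\ln(10Lm^2)/r_\ell.
$$
These partitions are nested, and $a,a'$ share a cell of $\mathcal P_\ell$ with probability $e^{-t_\ell\rho_1(a,a')}$. By (1) and a union bound, with probability at least $0.95$ every cell of every $\mathcal P_\ell$ has $\rho$-diameter at most $r_\ell$.

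**The estimate.** Put $\sigma=\varepsilon/(20L)$. Choose $J_i\in\{0,\dots,L\}$ with $p_\ell=\min(1,\lambda r_{\ell-1}/\sigma^2)$. At pixel $i$, write $\rho_{(i)}=\rho(x(i),y(i))$, and let $T_\ell$ be the least value of $\rho$ between the cells of $\mathcal P_\ell$ containing $x(i)$ and $y(i)$.

Fix partitions satisfying the diameter bounds. Then $T_L=\rho_{(i)}$. The triangle inequality for $\sqrt\rho$ gives $\sqrt{\rho_{(i)}}-\sqrt{T_{\ell-1}}\le2\sqrt{r_{\ell-1}}$, so
$$
T_\ell-T_{\ell-1}\le\rho_{(i)}-T_{\ell-1}\le4\sqrt{\rho_{(i)}r_{\ell-1}}.
$$
By (8), $\widehat F$ has mean $F$ and variance at most $16L^2\sigma^2F=\varepsilon^2F/25$. With probability at least $0.96$, we therefore have $|\widehat F-F|\le\varepsilon\sqrt F$. In that case (9) gives $|e^{-\widehat F}-e^{-F}|\le\varepsilon$.

Call pixel $i$ *split* if $\mathcal P_{J_i}$ separates $x(i)$ from $y(i)$. Other pixels have $\widehat T_i=0$. Hence $\widehat F$ is determined by the levels and unordered pairs of cells of the split pixels. Averaging over both partitions and levels, their number $Z$ satisfies
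$$
\mathbb EZ\le\sum_i\sum_{\ell=1}^Lp_\ell t_\ell\rho_{(i)}\le2LM\ln(10Lm^2)F/\sigma^2.
$$
Set $k=\lceil40LM\ln(10Lm^2)\ln(1/\varepsilon)/\sigma^2\rceil$. If $e^{-F}\ge\varepsilon$, then $\mathbb P(Z>k)\le0.05$.

**The hypervectors.** Assign each pixel an independent uniform bucket among $100(k+1)^2$ buckets. The *token* of $(i,a)$ consists of the bucket of $i$, the level $J_i$, and the cell of $a$ at that level. There are at most $D=100(k+1)^2(L+1)m$ tokens. Give them independent uniform hypervectors, and let $v_{i,a}$ be the hypervector of its token.

Then $\psi_x\odot\psi_y$ is the product over the set $W$ of tokens contributed an odd number of times by the split pixels. If $Z\le k$, the split pixels occupy distinct buckets with probability at least $0.95$. In that case $|W|\le2k$ and $W$ determines $\widehat F$.

If $Z>k$, then $|W|>2k$ with probability at least $0.95$. To see this, reveal the buckets of all but $k+1$ split pixels. If more than $4k+2$ tokens have odd multiplicity so far, the conclusion is certain. Otherwise, the remaining pixels fall into distinct buckets containing none of those tokens, except with probability at most $(k+1)(5k+2)/(100(k+1)^2)\le0.05$.

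The decoder searches for a set of at most $2k$ tokens with product $\psi_x\odot\psi_y$. It returns the corresponding $e^{-\widehat F}$ if it finds one, and $0$ otherwise. Each set other than $W$ matches with probability $2^{-N}$. Taking $N=\lceil2k\log_2(D+1)\rceil+5$ makes the probability of any false match at most $1/32$.

The total failure probability is at most $0.05+0.04+0.05+0.05+1/32<1/3$. Since $M\le R$, the value of $N$ satisfies the stated bound. ∎

### A.4. Proof of Theorem 1.3

**Lower bound.** Put $\Lambda=\min(\theta,\varepsilon^2d)$, $s_0=\lfloor(\lambda d)^{-1/\alpha}\rfloor$, and $t=\lfloor\Lambda^{1/\alpha}\rfloor$. Then $s_0,t\ge1$ and $ts_0\le m-1$. Restrict to the alphabet $\{1,1+s_0,\dots,1+ts_0\}$. On this alphabet,
$$
\lambda d\rho_{\min}\ge2^{-\alpha}\ge1/4,\qquad\lambda\rho_{\max}\le\Lambda/d\le\varepsilon^2.
$$
By (5), the distortion is $t^{\max(0,\alpha-1)}\ge\frac12\Lambda^{\max(0,1-1/\alpha)}$. Theorem 1.2(a) gives the lower bound.

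For $\alpha\le1$, the upper bounds follow from §1.4. Assume from now on that $1<\alpha\le2$, and let constants depend on $\alpha$. We first construct one block with an accuracy parameter $\sigma>0$, and then concatenate several blocks.

**The estimate in one block.** Set
$$
h=\min\big(m-1,(\sigma^2/\lambda)^{1/\alpha}\big),\quad \kappa=\frac{\lambda h^\alpha}{\sigma^2}\le1,\quad s=(\lambda d)^{-1/\alpha}\ge1,\quad\beta=\frac{1+\alpha}2.
$$
Choose $U$ uniformly in $[0,h)$. For $\ell\ge1$, put $h_\ell=2^{1-\ell}h$. The cells at level $\ell$ are the half-open intervals of the grid $U+h_\ell\mathbb Z$ that meet $[m]$. Level $0$ has a single cell and no grid points. Choose independent levels $J_i$ with $p_\ell=\kappa(h_\ell/h)^\beta$.

At a pixel with $z=|x(i)-y(i)|$, let $T_\ell$ be the $\alpha$-th power of the distance between the two intervals at level $\ell$. The sequence $T_\ell$ is nondecreasing. For $\ell\ge1$, it satisfies $\max(0,z-2h_\ell)^\alpha\le T_\ell\le z^\alpha$, and it vanishes when $h_\ell\ge z$. In particular, $T_\ell-T_{\ell-1}\le8z^{\alpha-1}h_\ell$ for $\ell\ge2$.

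The term $\ell=1$ in the variance bound (8) is zero, because either $\kappa=1$ or $h=m-1\ge z$. Summing the remaining geometric series gives
$$
\sqrt{\operatorname{Var}\widehat T_i}\le C\kappa^{-1/2}z^{\alpha-1}h^{\beta/2}\min(z,h)^{1-\beta/2}\le C\kappa^{-1/2}(hz)^{\alpha/2}.
$$
The last step uses $\beta\le\alpha$ when $z\le h$, and $\alpha\le2$ when $z>h$. Thus, for every $U$,
$$
\mathbb E\widehat F=F,\qquad\operatorname{Var}\widehat F\le C\sigma^2F. \tag{10}
$$

The random grid used at a pixel is stationary. Its expected number of points per unit length is $\gamma\le\sum_\ell p_\ell/h_\ell\le C\kappa/h$, since $\beta>1$. Also,
$$
ds\kappa/h=\sigma^{-2}(h/s)^{\alpha-1}=n(\sigma),\qquad\text{so}\qquad ds\gamma\le Cn(\sigma). \tag{11}
$$

**Decoding one block.** We use random binning, as in Slepian–Wolf coding [17]. Give each pair consisting of a pixel $i$ and a cell at level $J_i$ an independent uniform hypervector of length $N'$. Let $v_{i,a}$ be the hypervector of the cell containing $a$.

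Define $q_i$ to be the unordered pair of cells containing $x(i)$ and $y(i)$ if they differ, and $q_i=\emptyset$ otherwise. The message $(q_1,\dots,q_d)$ determines both $\widehat F$ and $\psi_x\odot\psi_y$. Two distinct messages give the same product with probability $2^{-N'}$.

The decoder uses weights $\omega_i(q)\in[0,1]$, specified below, with $\omega_i(\emptyset)=1$. Put
$$
X=\sum_i\sum_{q\ne\emptyset}\omega_i(q),\qquad Y=\sum_i\ln\frac1{\omega_i(q_i)}.
$$
If $X\le N'/6$, the decoder lists all messages whose product of weights is at least $e^{-N'/6}$, and reports one that matches $\psi_x\odot\psi_y$, if any does. The total weight of all messages is at most $e^X$, so the list has at most $e^{N'/3}\le2^{N'/2}$ members. Therefore
$$
\mathbb P(\text{wrong report})\le2^{-N'/2},\qquad\mathbb P(\text{no report})\le6\,\mathbb E(X+Y)/N'. \tag{12}
$$

Suppose first that $x$ is known. If $q$ consists of the interval containing $x(i)$ and another interval at distance $r$ from $x(i)$, set $\omega_i(q)=(1+r/s)^{-2}$. Give the other nonempty symbols weight zero. Charging each interval to its endpoint nearest $x(i)$ gives
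$$
\mathbb EX\le d\gamma\int_{\mathbb R}(1+|r|/s)^{-2}\,dr=2ds\gamma.
$$
With $z_i=|x(i)-y(i)|$, we have $\mathbb P(q_i\ne\emptyset)\le\gamma z_i$. Using $\ln(1+u)\le u^{\alpha-1}/(\alpha-1)$ and $\sum_i(z_i/s)^\alpha=dF$, we obtain
$$
\mathbb EY\le2\gamma\sum_iz_i\ln(1+z_i/s)\le\frac{2ds\gamma F}{\alpha-1}.
$$
By (11),
$$
\mathbb E(X+Y)\le Cn(\sigma)(1+F). \tag{13}
$$

If $x$ is not known, give every nonempty symbol weight $m^{-3}$. A pixel has at most $m^2$ such symbols, and none if $J_i=0$. Hence $\mathbb EX\le d\kappa/m\le n(\sigma)$. Since $u\le1+u^\alpha$,
$$
\mathbb EY\le3\gamma\ln m\sum_iz_i\le3ds\gamma(1+F)\ln m.
$$
So (13) holds with an additional factor $\log m$.

**Combining blocks.** Let $L=1+\ln(1/\varepsilon)$. For each integer $j\ge0$ with $2^j<2L$, use a block with
$$
\sigma_j=c_04^j\varepsilon,\qquad N_j=\lceil C_02^{-j}n(\varepsilon)\rceil.
$$
Here $c_0\le1$ is chosen small, and then $C_0$ is chosen large. If $x$ is not known, multiply the lengths by $\lceil\log_2m\rceil$. The concatenation is a binding scheme of the claimed hyperdimension. The decoder returns $e^{-\widehat F_j}$ for the first block that reports, and $0$ if none does.

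Each of the following statements holds with probability at least $0.9$.

1. For all $j$, $|\widehat F_j-F|\le Cc_08^j\varepsilon\sqrt F$. This follows from (10) and Chebyshev's inequality, with failure probability $4^{-j}/20$ in block $j$.
2. No block gives a wrong report. This follows from (12), since there are at most $2L$ blocks and $N_j\ge C_0/(2L\varepsilon^2)\ge C_0L$.
3. If $1+F\le L$, the first block with $2^j\ge1+F$ reports. Indeed, $1-1/\alpha\le1/2$ gives $n(\sigma_j)\le c_0^{-2}4^{-j}n(\varepsilon)$. By (12) and (13), the failure probability is at most $C/(c_0^2C_0)$.

Suppose all three hold. If no block reports, then $1+F>L$, so $e^{-F}<\varepsilon$ and the output $0$ is accurate. Otherwise, the first reporting block has $2^j<2\min(L,1+F)$, and
$$
|\widehat F_j-F|\le8Cc_0\varepsilon\min(L,1+F)^3\sqrt F.
$$
Since $\varepsilon L^3$ is bounded, this is at most $\sqrt F$ for small $c_0$. By (9), the output error is at most
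$$
8Cc_0\varepsilon(1+F)^3\sqrt F\,e^{(1-F)/2},
$$
which is at most $\varepsilon$ for all $F\ge0$ when $c_0$ is small enough. The decoder thus succeeds with probability at least $0.7$. ∎
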